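# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR GENERALIZED TRIMMED k-MEANS

Claude

*Autonomous unpublished manuscript*

The central limit theorem of García-Escudero, Gordaliza and Matrán for generalized trimmed $k$-means is proved from the definitions, in every dimension and for every $k\ge1$. Their hypotheses suffice: essentially, a bounded density, a penalty with Lipschitz gradient on a ball of radius larger than the optimal one, and a population equation with a unique, nonsingular zero.

A deterministic comparison of two allocations of the sample replaces all uniform control of the empirical process. Consistency is proved as well, and the limit law for the coverage of the associated tolerance zone follows under the same hypotheses.

*AMS subject classifications.* Primary 60F05, 62H30; secondary 62G35.

*Key words and phrases.* Trimmed $k$-means, asymptotic normality, semiconcavity, Minty's argument, tolerance zones.

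## 1. Introduction.

Cuesta-Albertos, Gordaliza and Matrán [C-G-M (1997)] proposed to make $k$-means robust by letting the data decide which fraction $\alpha$ of the mass is to be ignored. For a random vector $X$ in $\mathbb R^p$ and a penalty $\Phi$, one minimizes

$$\frac{1}{E\tau(X)}\,E\Big[\tau(X)\,\Phi\big(\min_{i\le k}\|X-m_i\|\big)\Big]$$

over the centers $m_1,\dots,m_k$ and the measurable functions $0\le\tau\le1$ with $E\tau(X)\ge1-\alpha$. The retained zone is a union of $k$ balls with a common radius. García-Escudero, Gordaliza and Matrán [G-G-M (1999), Theorem 4.1] showed that the sample centers and radius are jointly asymptotically normal, under the regularity and uniqueness conditions recalled in Section 4. Our purpose is to give a simpler proof of that theorem.

The original proof takes consistency from C-G-M (1997) and obtains an approximate estimating equation by counting the observations on the boundary of the zone. It then bounds the volume of neighborhoods of the cluster boundaries in order to apply a theorem of Huber (1967), which supplies the necessary uniform estimate. The shortest alternative known to us is the route that Cator and Lopuhaä (2012) follow for the minimum covariance determinant estimator, where the uniform estimate comes from empirical process theory [see also van der Vaart (1998), Chapters 5 and 19]. That route still needs consistency and the approximate equation, and it rests on entropy bounds and chaining. Brécheteau, Fischer and Levrard (2018) treat consistency and excess risk for trimmed clustering with Bregman divergences.

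The key to the present proof is that the empirical estimating function need never be evaluated at the estimator. Each parameter value allocates the observations in the way that is cheapest for it. Exchanging the allocations of the estimator and of a test point gives an inequality in which the estimating function appears only at the test point. We place the test point on a fixed ray, at an integer multiple of $n^{-1/2}$, so that a variance calculation and the convergence of $\sum j^{-2}$ control the error. Passing to the limit in the inequality yields the rate and the linear expansion together. No counting of boundary points, volume bound, covering of the parameter space or equicontinuity theorem is needed. The probabilistic tools are the law of large numbers, the classical central limit theorem and the basic facts about convergence in distribution in finite dimension.

Several ideas are borrowed. Convexity or monotonicity is used to turn pointwise limits into asymptotic linearity by Brown (1985), Ritov (1987), Pollard (1991) and Niemiro (1992). Our criterion is not convex, but it has a semiconcavity property, which for $k=1$ and $\Phi(t)=t^2$ appears in Chazal, Cohen-Steiner and Mérigot (2011). One-sided curvature bounds are applied to the convergence of empirical subgradients by Davis and Drusvyatskiy (2018) and Ruan (2024). The step from a family of inequalities to an equation is the device of Minty (1963). Normalizing by $n^{-1/2}$ plus the estimation error, and summing variance bounds over scales, go back to Huber (1967). Our consistency proof is a compactification argument of Wald's type [van der Vaart (1998), Section 5.2.1]. What we add is the comparison in Lemma 3.2 and its use at a single random scale.

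Section 2 contains the definitions. Section 3.1 derives the population equation, and Section 3.2 gives consistency and the comparison lemma. The theorem is proved in Section 4 and applied to tolerance zones in Section 5. The variants for non-Lipschitz gradients, such as trimmed $k$-medians, which G-G-M (1999) outline in their Remarks 4.2 and 4.3, lie outside their Theorem 4.1 and are not considered here.

## 2. Notation and preliminaries.

Let $X,X_1,X_2,\dots$ be independent random vectors in $\mathbb R^p$ with common law $P_X$ and density $f$. Let $P_n$ be the empirical measure of $X_1,\dots,X_n$, and fix $\alpha\in(0,1)$ and $k\ge1$. As in G-G-M (1999), the penalty $\Phi:[0,\infty)\to[0,\infty)$ is differentiable and strictly increasing, with $\Phi(0)=0$. Write $\Phi(t)=\Phi_0(t^2)$, $\psi_0=\Phi_0'$ and

$$\phi(x)=\Phi(\|x\|),\qquad g(x)=x\,\psi_0(\|x\|^2),\qquad g(0)=0 .$$

We assume throughout that $g$ is Lipschitz, with constant $L$, on a closed ball $\overline B(0,R)$, $R>0$. Then $\nabla\phi=2g$ everywhere, including the origin, and integration along a segment gives

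$$\phi(z)-\phi(y)\le 2\langle g(y),z-y\rangle+L\|z-y\|^2,\qquad y,z\in\overline B(0,R).\tag{1}$$

For $m=(m_1,\dots,m_k)\in\mathbb R^{pk}$, let $d_m(x)=\min_i\|x-m_i\|$. The ratio in the introduction is unchanged when $\tau$ is multiplied by a positive constant, so the criterion for a probability measure $Q$ may be taken to be

$$W_Q(m)=\inf\Big\{\int\tau\,\Phi(d_m)\,dQ:\ 0\le\tau\le1,\ \int\tau\,dQ=1-\alpha\Big\}.$$

Let $r$ be any $(1-\alpha)$-quantile of $d_m$ under $Q$, that is,

$$Q(d_m<r)\le1-\alpha\le Q(d_m\le r).\tag{2}$$

We can then choose $\tau$ with

$$I_{\{d_m<r\}}\le\tau\le I_{\{d_m\le r\}},\qquad\int\tau\,dQ=1-\alpha.\tag{3}$$

Every competitor $\tilde\tau$ satisfies $(\tilde\tau-\tau)(\Phi(d_m)-\Phi(r))\ge0$. Integrating this inequality shows that $\tau$ attains the infimum. Thus, if $q$ is the quantile function of $d_m$ under $Q$,

$$W_Q(m)=\int\tau\,\Phi(d_m)\,dQ=\int_0^{1-\alpha}\Phi(q(t))\,dt.\tag{4}$$

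**DEFINITION 1.** A parameter $\theta=(m,r)$ is *optimal for $Q$* if $m$ has distinct entries, $m$ minimizes $W_Q$, and $r$ satisfies (2). The set $\{m_1,\dots,m_k\}$ is then a *trimmed $k$-mean* of $Q$.

Adding a center cannot increase $d_m$, so it does not matter whether competitors with repeated entries are allowed. G-G-M (1999) select the smallest $r$ satisfying (2), but any choice will do here. From now on, $\theta_0=(m^0,r_0)$ is optimal for $P_X$. Since $P_X$ has no atoms, $r_0>0$.

**DEFINITION 2.** The estimator $T_n=(m^n,r_n)$ is any random vector that is optimal for $P_n$, with its centers labeled so as to minimize $\|m^n-m^0\|$.

For $\theta=(m,r)$, partition $\{d_m\le r\}$ into clusters $A_1(\theta),\dots,A_k(\theta)$ by sending each point to its nearest center, with ties going to the lowest index. Put

$$\Psi(x,\theta)=\Big(I_{A_1(\theta)}(x)g(x-m_1),\ \dots,\ I_{A_k(\theta)}(x)g(x-m_k),\ I_{\{d_m\le r\}}(x)-(1-\alpha)\Big),$$

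$$\lambda(\theta)=E\Psi(X,\theta),\qquad\lambda_n(\theta)=\frac1n\sum_{l=1}^n\Psi(X_l,\theta).$$

We split a vector $v\in\mathbb R^{pk+1}$ into its center part $v^{\rm c}\in\mathbb R^{pk}$ and its radius part $v^{\rm r}\in\mathbb R$.

The following observation is due to C-G-M (1997).

**PROPOSITION 2.1.** *If $\theta=(m,r)$ is optimal for $Q$ and $\tau$ satisfies (3), then $m_i$ minimizes*

$$S_i(y)=\int_{A_i(\theta)}\tau(x)\,\phi(x-y)\,dQ(x).$$

PROOF. For any $\tilde m\in\mathbb R^{pk}$,

$$\sum_iS_i(\tilde m_i)\ge\int\tau\,\Phi(d_{\tilde m})\,dQ\ge W_Q(\tilde m)\ge W_Q(m)=\sum_iS_i(m_i).\qquad\square$$

## 3. The population problem and its sample version.

### 3.1. The population trimmed k-mean.

We first check that optimal parameters solve the population equation.

**PROPOSITION 3.1.** *Let $\theta=(m,r)$ be optimal for $P_X$. If $r<R$, or if $f$ is bounded, then $\lambda(\theta)=0$.*

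PROOF. Spheres are $P_X$-null, so $\tau=I_{\{d_m\le r\}}$ satisfies (3) and $\lambda^{\rm r}(\theta)=0$. By Proposition 2.1, it remains only to justify differentiation under the integral sign:

$$\nabla S_i(m_i)=-2G(m_i),\qquad\text{where}\quad G(y)=\int_{A_i(\theta)}g(x-y)f(x)\,dx .$$

If $r<R$, this is dominated convergence.

Suppose instead that $f$ is bounded. Since $\Phi$ is monotone, $\Phi'$ is locally integrable, and hence so is $g$. Thus $G$ is continuous, by continuity of translations in $L^1$. Along any line, $\phi$ is everywhere differentiable and has two monotone pieces. An everywhere differentiable function with integrable derivative on a compact interval is the integral of that derivative [Rudin (1987), Theorem 7.21]. Fubini's theorem therefore gives

$$S_i(y+h)-S_i(y)=-2\int_0^1\langle G(y+th),h\rangle\,dt,$$

and so $\nabla S_i=-2G$. $\square$

### 3.2. The sample trimmed k-mean.

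To prove consistency we allow the centers to merge or escape to infinity, and let uniqueness exclude both possibilities.

**LEMMA 3.1.** *If $\theta_0$ is, up to relabeling, the only optimal parameter for $P_X$, then $T_n\to\theta_0$ almost surely.*

PROOF. By the strong law applied to rational rectangles, $P_n\to P_X$ weakly with probability one. Fix such an outcome. Let $K=\mathbb R^p\cup\{\infty\}$ be the one-point compactification, and set $\|x-\infty\|=\infty$ and $\Phi(\infty)=\sup\Phi$. The map $(x,m)\mapsto d_m(x)$ is continuous from $\mathbb R^p\times K^k$ to $[0,\infty]$, and the last expression in (4) defines $W_Q$ on all of $K^k$.

Suppose that $m^n\to m\in K^k$ along a subsequence. By the continuous mapping theorem, the law of $d_{m^n}$ under $P_n$ converges weakly to that of $d_m$ under $P_X$. The quantile functions then converge almost everywhere. The same holds with $m^0$ in place of both $m^n$ and $m$. Hence, along the subsequence,

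$$W_{P_X}(m)\le\liminf W_{P_n}(m^n)\le\lim W_{P_n}(m^0)=W_{P_X}(m^0).$$

The first step is Fatou's lemma. The last is bounded convergence, because tightness bounds the $(1-\alpha)$-quantiles of $d_{m^0}$ under the $P_n$.

It follows that every set of $k$ points containing the finite entries of $m$ is a trimmed $k$-mean of $P_X$. If $m$ had fewer than $k$ distinct finite entries, there would be infinitely many such sets. By uniqueness, $m$ is therefore a relabeling of $m^0$. Compactness of $K^k$ and the labeling in Definition 2 now give $m^n\to m^0$.

Finally, $r_0$ is the only $(1-\alpha)$-quantile of $d_{m^0}$ under $P_X$, so for each $\varepsilon>0$,

$$P_X(d_{m^0}\le r_0-\varepsilon)<1-\alpha<P_X(d_{m^0}<r_0+\varepsilon).$$

By weak convergence, these inequalities eventually hold for $d_{m^n}$ under $P_n$, and then $|r_n-r_0|<\varepsilon$. $\square$

The next lemma is the heart of the proof. It holds for every sample, however many observations lie on the boundaries of the clusters.

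**LEMMA 3.2.** *Let $\theta=(m,r)$ with $r\ge0$, and put $\delta=\|m-m^n\|$. If $\max(r,r_n)+\delta\le R$, then*

$$2\langle\lambda_n^{\rm c}(\theta),m-m^n\rangle+\lambda_n^{\rm r}(\theta)\big(\Phi(r)-\Phi(r_n)\big)+2L\delta^2\ge0\tag{5}$$

*and*

$$\lambda_n^{\rm r}(\theta)(r-r_n)+|\lambda_n^{\rm r}(\theta)|\,\delta\ge0.\tag{6}$$

PROOF. Let $\tau_n$ satisfy (3) for $P_n$ and $T_n$. Define the weights and costs of the two allocations, as functions of $x$, by

$$\begin{aligned}w_i&=I_{A_i(\theta)},&\qquad c_i&=\phi(x-m_i)-\Phi(r),\\ \hat w_i&=\tau_nI_{A_i(T_n)},&\hat c_i&=\phi(x-m_i^n)-\Phi(r_n).\end{aligned}$$

For $Q=P_n$, the function in Proposition 2.1 is a finite sum. Differentiating it, and recalling (3), we get

$$\int\hat w_i\,g(x-m_i^n)\,dP_n=0,\qquad\int\sum_i\hat w_i\,dP_n=1-\alpha.\tag{7}$$

Both families of weights are nonnegative with sum at most one, and each is the cheapest for its own costs:

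$$\sum_iw_ic_i=\min\{0,c_1,\dots,c_k\}\le\sum_i\hat w_ic_i,\qquad\sum_i\hat w_i\hat c_i=\min\{0,\hat c_1,\dots,\hat c_k\}\le\sum_iw_i\hat c_i.$$

Whenever $w_i$ or $\hat w_i$ is positive, both $x-m_i$ and $x-m_i^n$ lie in $\overline B(0,R)$. Adding the two inequalities and using (1), with $\Delta=\Phi(r)-\Phi(r_n)$, gives

$$\begin{aligned}0&\le\sum_iw_i(\hat c_i-c_i)+\sum_i\hat w_i(c_i-\hat c_i)\\ &\le\sum_iw_i\big[2\langle g(x-m_i),m_i-m_i^n\rangle+\Delta\big]-\sum_i\hat w_i\big[2\langle g(x-m_i^n),m_i-m_i^n\rangle+\Delta\big]+2L\delta^2.\end{aligned}$$

Integrate with respect to $P_n$ and use (7) to obtain (5).

For (6), note that $|d_m-d_{m^n}|\le\delta$. If $r-r_n>\delta$, then $\{d_m\le r\}\supset\{d_{m^n}\le r_n\}$, so $\lambda_n^{\rm r}(\theta)\ge0$ by (2). If $r-r_n<-\delta$, then $\{d_m\le r\}\subset\{d_{m^n}<r_n\}$, so $\lambda_n^{\rm r}(\theta)\le0$. In both cases (6) follows, and it is trivial when $|r-r_n|\le\delta$. $\square$

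## 4. The main result.

We need one stochastic estimate, and it concerns one fixed direction.

**LEMMA 4.1.** *Suppose that $r_0<R$ and that $\lambda$ has derivative $\Lambda$ at $\theta_0$. Let $N_n$ be random positive integers, which may depend on the sample, such that $s_n=N_n/\sqrt n\to0$ in probability. Then, for each fixed $u\in\mathbb R^{pk+1}$,*

$$\frac{\lambda_n(\theta_0+s_nu)-\lambda_n(\theta_0)}{s_n}\to\Lambda u\qquad\text{in probability.}$$

PROOF. For $\theta$ near $\theta_0$, the functions $\Psi(\cdot,\theta)$ are uniformly bounded. Also, $\Psi(x,\cdot)$ is continuous at $\theta_0$ unless $x$ lies on one of the spheres $\|x-m_i^0\|=r_0$ or one of the hyperplanes $\|x-m_i^0\|=\|x-m_j^0\|$, $i\ne j$. These sets are null, so

$$v(s):=E\|\Psi(X,\theta_0+su)-\Psi(X,\theta_0)\|^2\to0\qquad\text{as }s\to0.$$

Let $D_n(s)=(\lambda_n-\lambda)(\theta_0+su)-(\lambda_n-\lambda)(\theta_0)$. For fixed small $s$, this is an average of $n$ independent centered vectors, so $E\|D_n(s)\|^2\le v(s)/n$. Summing over the possible values of $N_n$, we have, for small $\eta>0$,

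$$E\bigg[\frac{\|D_n(s_n)\|^2}{s_n^2};\ s_n\le\eta\bigg]\le\sum_{1\le j\le\eta\sqrt n}\frac n{j^2}\,E\big\|D_n(j/\sqrt n)\big\|^2\le2\sup_{0<s\le\eta}v(s).$$

The right-hand side tends to zero with $\eta$, and $P(s_n>\eta)\to0$ for each $\eta$. By Markov's inequality, $D_n(s_n)/s_n\to0$ in probability. It remains to add $[\lambda(\theta_0+s_nu)-\lambda(\theta_0)]/s_n$, which tends in probability to $\Lambda u$. $\square$

**THEOREM 4.1.** *Let $X$ have density $f$, let $\Phi$ be as in Section 2, and let $\theta_0=(m^0,r_0)$ be optimal for $P_X$. Assume that $x\psi_0(\|x\|^2)$ is Lipschitz on $\overline B(0,R)$ for some $R>r_0$, and that $\lambda$ has a nonsingular derivative $\Lambda$ at $\theta_0$. Assume also one of the following:*

(a) *$f$ is bounded and, up to relabeling, $\theta_0$ is the only zero of $\lambda$ with distinct centers;*

(b) *up to relabeling, $\theta_0$ is the only optimal parameter for $P_X$.*

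*Then*

$$\sqrt n\,(T_n-\theta_0)=-\Lambda^{-1}\frac1{\sqrt n}\sum_{l=1}^n\Psi(X_l,\theta_0)+o_P(1).\tag{8}$$

*In particular, $\sqrt n(T_n-\theta_0)$ converges in distribution to $N\big(0,\Lambda^{-1}C(\Lambda')^{-1}\big)$, where $C$ is the covariance matrix of $\Psi(X,\theta_0)$.*

PROOF. By Proposition 3.1, $\lambda(\theta_0)=0$ and (a) implies (b). So $T_n\to\theta_0$ almost surely, by Lemma 3.1. Since $\Psi(X,\theta_0)$ is bounded and centered, $\sqrt n\,\lambda_n(\theta_0)$ converges in distribution to $N(0,C)$. Define

$$N_n=1+\big\lfloor\sqrt n\,\|T_n-\theta_0\|\big\rfloor,\qquad s_n=\frac{N_n}{\sqrt n},\qquad a_n=\frac{T_n-\theta_0}{s_n},\qquad b_n=\frac{\lambda_n(\theta_0)}{s_n}.$$

Then $s_n\to0$ almost surely, $\|a_n\|\le1$ and $\|b_n\|\le\sqrt n\,\|\lambda_n(\theta_0)\|$. In particular, $(a_n,b_n)$ is tight. Let $(a,b)$ be its limit in distribution along any convergent subsequence. We claim that $z:=b+\Lambda a$ vanishes almost surely.

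Fix $u\in\mathbb R^{pk+1}$. With probability tending to one, Lemma 3.2 applies to $\theta=(m,r)=\theta_0+s_nu$. For this point,

$$\frac{\theta-T_n}{s_n}=u-a_n,\qquad\frac{\lambda_n(\theta)}{s_n}=b_n+\Lambda u+o_P(1),\qquad\frac{\Phi(r)-\Phi(r_n)}{s_n}=\Phi'(r_0)(u-a_n)^{\rm r}+o_P(1).$$

The second relation is Lemma 4.1, and the third follows from differentiability of $\Phi$ at $r_0$. Divide (5) and (6) by $s_n^2$ and pass to the limit in distribution. Writing $h=u-a$, so that $b+\Lambda u=z+\Lambda h$, we find that almost surely

$$2\langle(z+\Lambda h)^{\rm c},h^{\rm c}\rangle+\Phi'(r_0)(z+\Lambda h)^{\rm r}h^{\rm r}+2L\|h^{\rm c}\|^2\ge0,\tag{9}$$

$$(z+\Lambda h)^{\rm r}h^{\rm r}+|(z+\Lambda h)^{\rm r}|\,\|h^{\rm c}\|\ge0.\tag{10}$$

Outside a single null set, these inequalities hold for all rational $u$. By continuity they then hold for all $u$, that is, for all $h$. Taking $h=(-\varepsilon z^{\rm c},0)$ in (9) and $h=(0,-\varepsilon z^{\rm r})$ in (10) gives

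$$-2\varepsilon\|z^{\rm c}\|^2+O(\varepsilon^2)\ge0,\qquad-\varepsilon|z^{\rm r}|^2+O(\varepsilon^2)\ge0 .$$

Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ proves the claim.

Since the convergent subsequence was arbitrary, $b_n+\Lambda a_n\to0$ in probability. Multiplication by $N_n\Lambda^{-1}$ yields

$$\sqrt n\,(T_n-\theta_0)=-\Lambda^{-1}\sqrt n\,\lambda_n(\theta_0)+o_P(1)\,N_n .$$

Hence $N_n\le1+\sqrt n\,\|T_n-\theta_0\|\le O_P(1)+o_P(1)N_n$. This forces $N_n=O_P(1)$, and (8) follows. $\square$

**REMARK 4.1.** Case (a) contains Theorem 4.1 of G-G-M (1999). Their additional requirement that $f$ not vanish identically on the boundary of the optimal zone has not been used. Boundedness of $f$ served only to pass from (a) to (b). Under (b), the density may be unbounded and $\lambda$ may have zeros that are not optimal.

**REMARK 4.2.** Inequality (5) has a simple origin. With $t=\Phi(r)$, the Lagrangian of the trimming problem is

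$$\int\min\{\phi(x-m_1),\dots,\phi(x-m_k),t\}\,dP_n(x)-\alpha t .$$

A minimum inherits the upper curvature bound (1), whatever kinks it acquires, and a one-sided bound is all that Minty's argument needs. Inequality (6) is included because the hypotheses allow $\Phi'(r_0)=0$, in which case (9) says nothing about $z^{\rm r}$.

## 5. An application.

*Tolerance regions.* G-G-M (1999) propose the sample zone $B_n=\{d_{m^n}\le r_n\}$ as a tolerance region, and obtain the limit law of its coverage from the Donsker property of unions of balls. Under the hypotheses of Theorem 4.1, that law can be read off from (8). Differentiability of $\lambda$ gives

$$\sqrt n\,\lambda(T_n)=\Lambda\sqrt n\,(T_n-\theta_0)+o_P(1)=-\sqrt n\,\lambda_n(\theta_0)+o_P(1).$$

The last coordinate on the left is $\sqrt n\,(P_X(B_n)-(1-\alpha))$. The last coordinate of $\lambda_n(\theta_0)$ is an average of centered Bernoulli variables with success probability $1-\alpha$. Therefore

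$$\sqrt n\,\big(P_X(B_n)-(1-\alpha)\big)\longrightarrow_D N\big(0,\alpha(1-\alpha)\big).$$
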